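# Calendaring on Standby: Θ(√log d) Capacity Is the Threshold for Online Weighted Delay

Claude

*Autonomous unpublished manuscript*

**Abstract–** Bulk transfers reach a wide area network online, and a scheduler must place them across paths and time. We ask how much extra capacity makes up for not knowing future arrivals. Transfers have known sizes, may be paused, and may be split over admissible paths of at most $d$ links. We present STANDBY, a deterministic scheduler that books each transfer late, tries to serve it early, and returns the unused booking. With $O(\sqrt{\log d})$ times the capacity, its total weighted delay is at most 11 times the offline optimum, for every network size and time horizon. The result extends to clairvoyant scheduling under any $m$ packing constraints, where the best previous bound for a constant ratio was $O(\log m)$. The order $\sqrt{\log d}$ is optimal: with a sufficiently small multiple of it, every randomized scheduler has ratio at least $2^{\sqrt d}$ on some network. For deadlines that can be met offline on $m$ links within $T$ timesteps, STANDBY uses $O(\sqrt{\log mT})$ times the capacity and keeps a promise, made on arrival, to finish each transfer within $O(\sqrt{\log mT})$ times its window.

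**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design; F.2.2 [Analysis of Algorithms]: Sequencing and scheduling

**Keywords:** Calendaring; soft deadlines; weighted flow time; resource augmentation; polytope scheduling

## 1. INTRODUCTION

A passenger on standby holds a seat on a late flight and gives it back if an earlier flight has room. We show that this habit is a provably efficient way to run a network.

Kandula, Menache, Schwartz and Babbula [12] formulated the *calendaring* problem for inter-datacenter networks. Large transfers arrive over time, each may use several paths, and delaying them is costly. Their system, TEMPUS, plans future allocations online and comes close to the offline optimum on production traces. Their theorems concern the linear program solver, and do not bound the gap between online and offline planning.

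We measure that gap by the factor of extra capacity that an online scheduler needs [11]. We would like:

1. Delay comparable to that of a schedule that knows all arrivals.
2. Completion times that can be promised on arrival.
3. As little extra capacity as possible.

Known methods need a logarithmic factor. Exponential link prices [2], applied to $m$ links in each of $T$ timesteps, meet all feasible deadlines with factor $O(\log mT)$. For total weighted delay under $m$ packing constraints, a recent paper [14] achieves a constant competitive ratio with factor $O(\log m)$, and shows that $\Omega(\sqrt{\log m})$ is necessary.

We present STANDBY, which closes this gap when transfer sizes are known on arrival, as they are in calendaring. Table 1 lists the guarantees.

| Objective | Source | Capacity factor | Guarantee |
|---|---|---|---|
| Weighted delay | [14], sizes unknown | $O(\log m)$ | constant ratio |
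| Weighted delay | **Theorem 2** | $O(\sqrt{\log d})$, where $d\le m$ | ratio 11 |
| Total delay | [14] | $o(\sqrt{\log m})$ | no constant ratio |
| Total delay | **Theorem 3** | $c\sqrt{\log m}$, small $c>0$ | ratio at least $2^{\sqrt m}$ |
| Feasible deadlines | [2] | $O(\log mT)$ | on time |
| Feasible deadlines | **Theorem 1** | $O(\sqrt{\log mT})$ | within $O(\sqrt{\log mT})$ windows |

*Table 1: Online schedulers compared with an offline schedule at unit capacity.*

Theorem 2 is the main result. It meets goals 1 and 3, but it may displace bookings. Theorem 1 never displaces a booking and allows arbitrary soft deadlines, at the price of a dependence on the horizon. For feasible deadlines and polylogarithmic lateness, its capacity is optimal as a function of $mT$ up to a factor $O(\sqrt{\log\log mT})$.

## 2. CALENDARING MODEL

### 2.1 Requests and Schedules

**Requests.** The network has $m$ links with fixed capacities $c_e$. Time is continuous. There are finitely many requests, numbered in order of arrival. Request $j$ arrives at time $a_j\ge0$ and reveals its demand $D_j>0$, its delay cost, and a finite set $\mathcal P_j$ of admissible paths with at most $d$ links each.

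Let $u_{j,p,e}=D_j/c_e$ if $e\in p$, and $0$ otherwise. This is the time that link $e$ needs to carry all of $j$ on path $p$. A *split* $f$ is a probability vector on $\mathcal P_j$, and $u_{j,e}(f)=\sum_p f_p u_{j,p,e}$.

**Schedules.** A schedule chooses rates $z_{j,p}(t)\ge0$ for $t\ge a_j$, measured in fractions of the request per unit time. It has *capacity factor* $\sigma$ if
$$\sum_{j,p}u_{j,p,e}\,z_{j,p}(t)\le\sigma\qquad\text{for all }e,t.$$
Request $j$ completes when its rates integrate to one. Its *delay* (or flow time) $F_j$ is its completion time minus $a_j$.

**General packing constraints.** Our upper bounds use only that each $u_{j,p}$ is a nonzero, nonnegative vector with at most $d$ nonzero entries. With one vector per request, this is the clairvoyant polytope scheduling problem [9] with $m$ resources.

**High-priority traffic.** Traffic that the offline schedule must carry instantly can be given one further unit of capacity. We do not mention it again.

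### 2.2 The Offline Benchmark

Fix any schedule with capacity factor 1 that completes every request, and call it the *reference*. Let $F_j^*$ be its delays. Let $f_j^*$ be the split that records how much of $j$ it sends on each path. For every link $e$ and time interval $I$,
$$\sum_{j:\,[a_j,\,a_j+F_j^*]\subseteq I}u_{j,e}(f_j^*)\le |I|. \tag{1}$$
This is Horn's interval condition [8], applied to one link. In particular, $u_{j,e}(f_j^*)\le F_j^*$.

## 3. OVERVIEW OF STANDBY

**Steep prices.** Suppose that a link with booked load $x$ has price $e^{\eta x}$. If prices stay polynomially bounded, loads are a logarithm divided by $\eta$. The usual analysis requires $\eta=O(1)$, because the prices that requests pay add up to about $\eta$ times the price mass on the calendar.

**Serve early.** Until its booking begins, a request competes in a *standby lane* of capacity factor $S$, which favors expensive requests. The requests that outlast their offline completion times carry at most a $1/S$ share of the total price. Taking $S$ proportional to $\eta$ cancels the loss above. The total capacity is then about $\eta+(\log)/\eta$, which is smallest at the square root.

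**Book late.** A booking of length $\theta$ begins more than $\theta$ time units after arrival. As a result, every price that a request sees is constant over the interval it considers. Inequality (1) then suffices to compare with the reference, however many time scales are present.

**Remove the horizon.** To make the logarithm $\log d$, we let valuable bookings displace much cheaper ones. Displaced requests go to a simple fallback lane. That lane loses a factor polynomial in $d$, but only an inverse-polynomial share of the cost reaches it.

## 4. DESIGN OF STANDBY

We describe the basic algorithm (§4.1), apply it to soft deadlines (§4.2), and then extend it for weighted delay (§4.3). Throughout,
$$\eta\ge1,\qquad S=128\eta,\qquad K=40\eta .$$

### 4.1 The Basic STANDBY Algorithm

**Accounts and profiles.** Prices are kept on a measure space $\Omega$ of *accounts*, each belonging to one link. Integrals without a stated domain are over $\Omega$. On a first reading, take one account per link.

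On arrival, request $j$ is given a *profile* $\psi_j(f):\Omega\to[0,\infty)$, linear in the split $f$. We require $0<\int\psi_j(f)<\infty$ and
$$\psi_j(f)(\omega)\le u_{j,e}(f)\quad\text{whenever }\omega\text{ belongs to link }e. \tag{2}$$
The request is also given a nondecreasing *budget* $h_j:(0,\infty)\to[0,\infty]$. It must tend to $0$ as $\theta\to0$ and to $\infty$ as $\theta\to\infty$.

**Bookings.** For $\theta\in\{2^i:i\in\mathbb Z\}$ and $n=\lfloor a/\theta\rfloor$, let
$$J(a,\theta)=[(n+2)\theta,\,(n+3)\theta).$$
Request $j$ books an interval $J_j=J(a_j,\theta_j)$ and a split $f_j$.

Let $r_j(s)$ be the fraction of $j$ that the standby lane has not served by time $s$. The request is *waiting* from $a_j$ until $r_j(s)$ reaches zero or $J_j$ begins. Let $\delta_j$ be the length of this wait, and let $r_j$ be the final value of $r_j(s)$. If $r_j>0$, then $\delta_j>\theta_j$. Hence
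$$r_j\le\delta_j/\theta_j\le2. \tag{3}$$

**Prices.** The calendar at time $s$ is
$$x_s(\omega,t)=\sum_{k\text{ booked},\ t\in J_k}r_k(s)\,\psi_k(f_k)(\omega)/\theta_k .$$
Its potential is the integral of $e^{\eta x_s}-1$ over all accounts and all times $t$. Let $\mathrm{price}_j(\theta,f)$ be the increase in potential if $j$, on arrival, is booked in full on $J(a_j,\theta)$ with split $f$. Figure 1 gives the algorithm.

```
on arrival of request j:
    θ_j ← smallest power of two θ with min_f price_j(θ,f) ≤ h_j(θ)
    f_j ← a split minimizing price_j(θ_j,f)
    π_j ← price_j(θ_j,f_j)
    λ_j ← max{ π_j, h_j(θ_j/2) }

standby lane, at all times:
    serve the waiting requests, on any admissible paths, at rates z
    that maximize Σ λ_j z_{j,p} within capacity factor S

calendar lane, during J_j:
    serve request j at rate r_j/θ_j, split according to f_j
```
*Figure 1: The basic STANDBY algorithm.*

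The choice of $\theta_j$ is well defined. Prices are at least $\eta\min_f\int\psi_j(f)>0$, so small $\theta$ fail. For large $\theta$, the interval meets no earlier booking and the price stays bounded, so large $\theta$ succeed. Since $\theta_j/2$ failed, $\lambda_j$ is finite. The standby rates need recomputing only when the waiting set changes.

Request $j$ completes either at the end of its wait or at the end of $J_j$. In both cases,
$$F_j\le\min\{2\delta_j,\ 3\theta_j\}. \tag{4}$$

#### 4.1.1 Analysis

**Lemma 1.** *If $k<j$ and $J_k$ meets $J(a_j,\theta)$, then $J_k\supseteq J(a_j,\theta)$.*

*Proof.* Both intervals are dyadic, so it suffices to exclude $\theta_k\le\theta/2$. Let $n=\lfloor a_j/\theta\rfloor$. Since $a_k<(n+1)\theta$, the dyadic interval of length $\theta_k$ that contains $a_k$ ends by time $(n+1)\theta$. The interval $J_k$ ends $2\theta_k\le\theta$ later, so it misses $J(a_j,\theta)$. ∎

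Call $j$ *missed* if $\delta_j\ge F_j^*$. Let $x$ be the final calendar and $\Phi$ its potential. Write $\psi_j^*=\psi_j(f_j^*)$ and
$$\Lambda=\sum_j\lambda_j,\qquad Z=\sum_j\pi_j\frac{\delta_j}{\theta_j},\qquad H=\sum_jh_j(KF_j^*),\qquad V=\sum_j\int\psi_j^* .$$

**Lemma 2.** *The basic algorithm satisfies:*

*(a)* $\sum_{j\text{ missed}}\lambda_j\le\Lambda/S$;

*(b)* $\Phi\le Z$;

*(c)* $\Lambda\le H+2\eta V+8\eta Z+\Lambda/20$.

*Proof.* (a) A missed request is waiting whenever the reference serves it. So at almost every time, the standby lane could use $S$ times the reference's rates on the missed requests. Its objective is at least the value of that choice. Integrating over time gives
$$S\sum_{j\text{ missed}}\lambda_j\le\sum_j\lambda_j(1-r_j)\le\Lambda .$$

(b) By Lemma 1, the calendar that $k$ sees on arrival is constant over $t\in J_k$. Booking $k$ therefore raises $e^{\eta x_s(\omega,t)}$ by an amount $\Delta_k(\omega)$ that is the same for all $t\in J_k$. Thus $\pi_k=\theta_k\int\Delta_k$.

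We claim that at every moment $s$,
$$e^{\eta x_s(\omega,t)}-1\le\sum_{k\text{ booked},\ t\in J_k}r_k(s)\,\Delta_k(\omega). \tag{5}$$
To see this, add the current bookings in arrival order and telescope. The load that precedes $k$ is no larger than it was when $k$ arrived. Also, $e^{ry}-1\le r(e^y-1)$ for $r\in[0,1]$. So the increment due to $k$ is at most $r_k(s)\Delta_k(\omega)$.

Integrating (5) for the final calendar and using (3) gives $\Phi\le\sum_kr_k\pi_k\le Z$.

(c) Put $\theta_j^\circ=\theta_j$ if $\lambda_j=\pi_j$, and $\theta_j^\circ=\theta_j/2$ otherwise. In either case, the rule for choosing $\theta_j$ gives
$$\lambda_j\le\min\{h_j(\theta_j^\circ),\ \mathrm{price}_j(\theta_j^\circ,f_j^*)\}.$$
Requests with $\theta_j^\circ<KF_j^*$ therefore contribute at most $H$ to $\Lambda$.

Let $A$ be the set of the other requests, and let $J_j^\circ=J(a_j,\theta_j^\circ)$. For $j\in A$ we have $\eta\psi_j^*/\theta_j^\circ\le\eta/K<1$. Using $e^y-1\le2y$ on $[0,1]$, then (5) and Lemma 1, we get
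$$\lambda_j\le2\eta\int\psi_j^*\Big(1+\sum_{k<j:\ J_k\supseteq J_j^\circ}r_k(a_j)\,\Delta_k\Big). \tag{6}$$

Fix $k$ and an account $\omega$, and consider the $j\in A$ for which $k$ appears in (6). Each has $F_j^*\le\theta_j^\circ/K\le\theta_k/K$. The reference completes each of them before $J_j^\circ$ begins, and hence within $[a_k,a_k+3\theta_k]$. We divide them into two groups and apply (1) and (2).

- Those with $a_j\le a_k+\delta_k$ have total $\psi_j^*(\omega)$ at most $\delta_k+\theta_k/K$.
- The rest have total $\psi_j^*(\omega)$ at most $3\theta_k$, and for them $r_k(a_j)=r_k\le\delta_k/\theta_k$.

So $\sum_jr_k(a_j)\psi_j^*(\omega)\le4\delta_k+\theta_k/K$. Summing (6) over $A$ yields
$$\sum_{j\in A}\lambda_j\le2\eta V+2\eta\sum_k\frac{\pi_k}{\theta_k}\Big(4\delta_k+\frac{\theta_k}{K}\Big)\le2\eta V+8\eta Z+\frac{\Lambda}{20}.\qquad∎$$

### 4.2 Soft Deadlines with Firm Promises

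Let request $j$ have a nondecreasing delay cost $g_j:(0,\infty)\to[0,\infty]$ that vanishes on $(0,1]$. Thus finishing within one timestep is free. Assume that the reference completes everything by a known time $T\ge1$. We may then raise $g_j$ to $\infty$ beyond $T$ without changing the reference's cost.

Run the basic algorithm with one account of mass $1/(mT)$ per link, and with
$$\psi_j(f)(e)=u_{j,e}(f),\qquad h_j(\theta)=g_j(\theta/K).$$
On arrival, promise request $j$ that it will complete by the end of $J_j$.

#### 4.2.1 Analysis

**Theorem 1.** *In this setting, suppose that $G=\sum_jg_j(F_j^*)$ is finite. For every $\eta\ge1$, STANDBY keeps every promise, has capacity factor at most*
$$128\eta+\frac{\ln\big(1+mT(4G+1)\big)}{\eta},$$
*and satisfies $\sum_jg_j\big(F_j/(240\eta)\big)\le2G+1$.*

*Proof.* Promises are kept by construction. We have $H=G$, and $V\le1$ by (1). We bound the term $\pi_j\delta_j/\theta_j$ of $Z$ in three cases.

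- If $j$ is missed, the term is at most $2\lambda_j$.
- If $j$ is not missed and $\theta_j\ge KF_j^*$, it is at most $\lambda_j/K$.
- If $\theta_j<KF_j^*$, it is at most $2h_j(\theta_j)\le2g_j(F_j^*)$.

By Lemma 2(a), $Z\le2G+\Lambda/K+2\Lambda/S$. Lemma 2(c) now gives
$$\Lambda\le G+2\eta+16\eta G+\Big(\frac15+\frac18+\frac1{20}\Big)\Lambda .$$
Hence $\Lambda\le34\eta G+4\eta$, and $\Phi\le Z\le4G+1$.

Budgets vanish for $\theta\le K$, so every $J_j$ has integer endpoints. The final calendar is therefore constant on each timestep, and $e^{\eta x(e,t)}-1\le mT\,\Phi$. This bounds the load of the calendar lane. The standby lane adds $S$.

By (4), a request that is not missed has $F_j\le2F_j^*$. A missed request has $g_j(F_j/(6K))\le h_j(\theta_j/2)\le\lambda_j$. Since $6K=240\eta$, the stated sum is at most $G+\Lambda/S\le2G+1$. ∎

For hard deadlines with windows of at least one timestep, let $g_j$ be zero up to the window length and infinite afterwards. If the deadlines can be met offline, then $G=0$. With $\eta=\sqrt{\ln(3mT)}$, the capacity factor is at most $129\eta$. Moreover, $\theta_j$ is at most $2K$ windows, so the promised delay is at most $240\eta$ windows.

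### 4.3 Weighted Delay

Now each request has a weight $w_j>0$. Write $\mathrm{ALG}=\sum_jw_jF_j$ and $\mathrm{OPT}=\sum_jw_jF_j^*$. We assume no bound on the horizon, the demands or the weights. Set
$$\eta=\sqrt{\ln(3d)},\qquad X=8\eta,\qquad\varepsilon=1/(6d^2).$$

#### 4.3.1 Additional Features in STANDBY

**Layered accounts.** The accounts are pairs $(e,\rho)$ with $\rho>0$, under Lebesgue measure on each link. For a value $v>0$, define
$$\chi_j(f,v)(e,\rho)=\sum_pf_p\,u_{j,p,e}\,\mathbf 1[\rho\,u_{j,p,e}\le v].$$
Account $(e,\rho)$ thus counts only traffic worth at least $\rho$ per unit of time on $e$. These functions satisfy (2), and
$$v\le\int\chi_j(f,v)\le dv. \tag{7}$$
We write $\langle\cdot,\cdot\rangle$ for the inner product of functions on $\Omega$.

**Valuing a booking.** Let $O_j$ be the set of earlier requests that are incomplete at time $a_j$. On arrival, $j$ picks a *fallback split* $\bar f_j$ that minimizes
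$$\Big\langle\chi_j(f,w_j),\ \chi_j(f,w_j)+\sum_{k\in O_j}\varphi_k\Big\rangle,\qquad\text{where }\varphi_k=\chi_k(\bar f_k,w_k).$$
Let $\beta_j>0$ be the minimum. The request then books as in Figure 1, with
$$\psi_j(f)=\chi_j(f,\varepsilon\beta_j),\qquad h_j(\theta)=w_j\theta .$$

**Bumping.** Path $p$ of request $j$ has *rank* $\varepsilon\beta_j/u_{j,p,e}$ on each of its links $e$. At time $t\in J_j$, this path is *bumped* if, on one of its links $e$, its rank $\rho$ satisfies $x(e,\rho,t)>X$. The test is online, because the calendar for time $t$ is final at time $t$. The calendar lane sends nothing on a bumped path.

Bumping does not alter the calendar. The remaining load on each link is at most $X$, because all of it is counted in the account of the lowest-ranked unbumped path on that link.

**Fallback lane.** A request that is incomplete at the end of $J_j$ enters a third lane. It becomes one *piece* $i$ for each path $p$ with $\bar f_{j,p}>0$. The piece has weight $\hat w_i=\bar f_{j,p}w_j$ and loads $\hat u_{i,e}=\bar f_{j,p}u_{j,p,e}$. Its profile is
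$$\hat\varphi_i(e,\rho)=\hat u_{i,e}\,\mathbf 1[\rho\,\hat u_{i,e}\le\hat w_i].$$
The profiles of the pieces of $j$ sum to $\varphi_j$.

Let $Q(t)$ be the set of unfinished pieces of incomplete requests. The lane chooses rates $z_i\ge0$, in fractions of a piece per unit time, to solve
$$\max\sum_{i\in Q(t)}\gamma_iz_i\quad\text{subject to}\quad\sum_{i\in Q(t)}\hat u_{i,e}z_i\le1\ \ \text{for all }e, \tag{8}$$
where $\gamma_i=\langle\hat\varphi_i,\sum_{i'\in Q(t)}\hat\varphi_{i'}\rangle$.

**Doubling.** The rates of all three lanes are nominal. STANDBY actually transmits at twice these rates, so a request completes when its total nominal service reaches $1/2$. The quantities $r_j(s)$ and $\delta_j$, and the calendar, continue to follow the nominal rates even after completion. Lemma 2 therefore still applies. The progress of pieces is also measured nominally.

#### 4.3.2 Analysis

**Theorem 2.** *Suppose that demands and weights are known on arrival and that every admissible path has at most $d$ links. Then STANDBY has capacity factor at most $274\sqrt{\ln(3d)}$, and $\mathrm{ALG}\le11\,\mathrm{OPT}$ against every reference schedule.*

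The proof uses two lemmas. The first bounds the cost of the fallback lane.

**Lemma 3.** *The total weighted time that requests spend in the fallback lane is at most $\Phi$.*

*Proof.* We first show that the value of (8) is at least $\sum_{i\in Q(t)}\hat w_i$. Let $y\ge0$ be an optimal dual solution, and put $\rho_{i,e}=\hat w_i/\hat u_{i,e}$ for the links of piece $i$. Dual feasibility says that
$$\sum_e\hat u_{i,e}\,y_e\ \ge\ \gamma_i=\sum_e\hat u_{i,e}\sum_{i'\text{ on }e}\hat u_{i',e}\min\{\rho_{i,e},\rho_{i',e}\}.$$
So piece $i$ has a link $e$ with
$$y_e\ge\sum_{i'\text{ on }e:\ \rho_{i',e}\le\rho_{i,e}}\hat w_{i'} .$$
Assign $i$ to such a link. For each $e$, apply this inequality to the assigned piece with the largest $\rho_{i,e}$. It shows that $y_e$ is at least the total weight assigned to $e$. Summing over links proves the claim.

Let $R$ be the set of requests that enter the lane. While $j\in R$ is in the lane, its unfinished pieces weigh more than $w_j/2$. The weighted time in the lane is therefore at most $2\int\sum_i\gamma_iz_i\,dt$.

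Each $z_i$ integrates to at most one. So this quantity is at most twice the sum of $\langle\varphi_j,\varphi_k\rangle$ over ordered pairs $j,k\in R$ that are ever in the lane together, including $j=k$. If such a pair has $k<j$, then $k\in O_j$. The weighted time is thus at most $4\sum_{j\in R}\beta_j$.

Let $b_j$ be the nominal service that $j$ loses to bumping. Its nominal service by the end of $J_j$ is $1-b_j$, so $b_j>1/2$ for $j\in R$.

Suppose that path $p$ of $j$ is bumped at time $t$ on link $e$, where its rank is $\rho_0$. Then $x(e,\rho,t)>X$ for every $\rho\le\rho_0$. The path's contribution to these accounts, integrated over $\rho$, is $\varepsilon\beta_j$ times its lost rate. Summing and integrating over time gives
$$\varepsilon\sum_j\beta_jb_j\le\iint x\,\mathbf 1[x>X]\le\frac{e^{-\eta X/2}}{\eta}\,\Phi\le(3d)^{-4}\,\Phi .$$
The middle step uses $e^y-1\ge ye^{y/2}$ for $y\ge0$. We conclude that
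$$4\sum_{j\in R}\beta_j\le8\sum_j\beta_jb_j\le48d^2(3d)^{-4}\,\Phi\le\Phi.\qquad∎$$

In particular, every request completes and ALG is finite. The second lemma shows that the values $\beta_j$ are not too large.

**Lemma 4.** $\sum_j\beta_j\le6d\,\mathrm{OPT}+2d\,\mathrm{ALG}$.

*Proof.* Let $N_k=\varphi_k+\sum_{k'\in O_k}\varphi_{k'}$, so that $\beta_k=\langle\varphi_k,N_k\rangle$. Let $\varphi_j^*=\chi_j(f_j^*,w_j)$. Then $\varphi_j^*\le F_j^*$ pointwise, and $\int\varphi_j^*\le dw_j$ by (7).

Fix $j$ and an account $\omega$. The requests $k\in O_j$ with $N_k(\omega)\le2F_j^*$ have total $\varphi_k(\omega)$ at most $2F_j^*$. Indeed, if $k$ is the last of them, then all the others lie in $O_k$. Comparing $\bar f_j$ with $f_j^*$ now gives
$$\beta_j\le3d\,w_jF_j^*+\sum_{k\in O_j}\int\varphi_k\,\varphi_j^*\,\mathbf 1[F_j^*<N_k/2].$$

Next fix $k$ and $\omega$. Every $j$ that contributes to the last term arrives in $[a_k,a_k+F_k]$ and has $F_j^*<N_k(\omega)/2$. By (1), their total $\varphi_j^*(\omega)$ is at most $F_k+N_k(\omega)/2$. Summing over $j$, we obtain
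$$\sum_j\beta_j\le3d\,\mathrm{OPT}+d\,\mathrm{ALG}+\frac12\sum_k\beta_k .$$
Rearranging proves the lemma. ∎

*Proof of Theorem 2.* The capacity factor is at most $2(S+X+1)\le274\eta$.

Let $W=\sum_jw_j\delta_j$. Since $\pi_j\le w_j\theta_j$, Lemma 2(b) gives $\Phi\le Z\le W$. A request that is not missed has $\delta_j<F_j^*$. Every request has $w_j\delta_j\le2w_j\theta_j\le4\lambda_j$. So Lemma 2(a) gives
$$W\le\mathrm{OPT}+\Lambda/(32\eta).$$

We have $H=40\eta\,\mathrm{OPT}$. Substituting into Lemma 2(c),
$$\Lambda\le48\eta\,\mathrm{OPT}+2\eta V+\Big(\frac14+\frac1{20}\Big)\Lambda .$$
Thus $\Lambda\le69\eta\,\mathrm{OPT}+3\eta V$, and $W\le3.2\,\mathrm{OPT}+0.1\,V$. By (7) and Lemma 4,
$$V\le d\varepsilon\sum_j\beta_j\le\mathrm{OPT}+\mathrm{ALG}/3 .$$

As in (4), each request completes or enters the fallback lane within $2\delta_j$ of its arrival. Lemma 3 now gives
$$\mathrm{ALG}\le2W+\Phi\le3W\le9.9\,\mathrm{OPT}+0.1\,\mathrm{ALG}.$$
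Hence $\mathrm{ALG}\le11\,\mathrm{OPT}$. ∎

## 5. LIMITS OF ONLINE CALENDARING

We now show how badly every scheduler fails below the threshold. The construction gives each of many time scales a small share of requests that have one brief chance to be served cheaply. The scheduler cannot identify these requests in time.

### 5.1 The Instance

Fix integers $\sigma,\kappa\ge1$. Let
$$B=2\sigma,\qquad L=128\sigma^2,\qquad q=\lceil8\ln(2\kappa B)\rceil .$$
Choose words $C(n,i)\in\{0,1\}^q$, for $n\in[2\kappa]$ and $i\in\mathbb Z_B$, at pairwise Hamming distance at least $q/4$. A greedy choice succeeds, because by Hoeffding's inequality a ball of radius $q/4$ holds at most an $e^{-q/8}$ fraction of the cube.

**Links.** There are *main links* $(z,c,\alpha)\in\mathbb Z_B\times[q]\times\{0,1\}^L$ and *hubs* $(\ell,i)\in[L]\times\mathbb Z_B$, all of capacity one. Arrange them in series, and give each a parallel bypass of capacity $LB$. Any set of main links and hubs then defines a path.

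**Time.** The single level-0 period is $[0,T)$. For $\ell=1,\dots,L$, each level-$(\ell-1)$ period is divided into $2\kappa$ level-$\ell$ *rounds*, and we call it their *parent*. Each round consists of $2B-1$ level-$\ell$ periods of length $\tau_\ell$, where $\tau_L=1$. The first $B$ periods of a round are named $(1,i)$ for $i\in\mathbb Z_B$. The others are named $(2,s)$ for $s\in\mathbb Z_B\setminus\{0\}$.

**Labels.** Every round draws an independent uniform $\xi\in\mathbb Z_B$. During the $n$th level-$\ell$ round of a parent, each $z\in\mathbb Z_B$ has the level-$\ell$ label
$$A_\ell(z)=\begin{cases}C(n,i)&\text{in period }(1,i),\\ C(n,z-\xi-s)&\text{in period }(2,s).\end{cases}$$

**Requests.** At the start of that round, one request arrives for each $(z,i)\in\mathbb Z_B^2$. It has demand $\tau_\ell$ and weight one, and its window is the round. Its only path uses hub $(\ell,i)$ and the main links $(z,c,\alpha)$ with
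$$\alpha_h=A_h(z)_c\ \text{ for all }h<\ell,\qquad\alpha_\ell\ne C(n,i)_c .$$
The labels $A_h(z)$ for $h<\ell$ are constant throughout the parent. Call the request *exposed* if $i=z-\xi$.

### 5.2 Analysis

**Theorem 3.** *For all integers $\sigma,\kappa\ge1$, there is a network with $m\le2^{O(\sigma^2)}\log(2\kappa)$ links and a distribution over single-path, unit-weight instances with horizon $T\le(8\kappa\sigma)^{128\sigma^2}$, with the following properties. Every instance has an offline schedule at unit capacity that completes each request within its window. For every randomized online scheduler with capacity factor $\sigma$:*

*(a) with probability at least $1/4$, some request has delay more than $\kappa$ times its window;*

*(b) on some instance, the expected total delay is at least $\kappa/(32\sigma)$ times the offline optimum.*

*Proof.* **The offline schedule.** Serve an exposed request $(z,i)$ in period $(1,i)$. Serve any other request $(z,i)$ in period $(2,z-\xi-i)$. In both cases send one unit of demand per unit time.

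Requests of the same level that are served together have distinct $z$ and distinct $i$, so they share no main link or hub. A level-$\ell$ request is served only while its word equals $A_\ell(z)$. On each of its main links, $\alpha$ then first differs from $(A_1(z)_c,\dots,A_L(z)_c)$ in position $\ell$. So requests of different levels share no main link either. At most $LB$ requests run at once, so the bypasses suffice. The total delay is at most $LB^2T$.

**Hot links.** Call a main link $(z,c,\alpha)$ *hot* while $\alpha_h=A_h(z)_c$ for all $h\in[L]$. Exactly $Bq$ links are hot at any time.

Consider an exposed request $(z,i)$ of round $n$. Throughout the parent, except in period $(1,i)$ of round $n$, the label $A_\ell(z)$ is a word other than $C(n,i)$. At those times its path contains at least $q/4$ hot links. The total demand that the scheduler serves to exposed requests at such times is therefore at most
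$$\frac{\sigma BqT}{q/4}=8\sigma^2T .$$

**The one cheap period.** The requests that arrive before the end of period $(1,i)$ do not depend on that round's $\xi$. During this period, the hub limits the total service of the $B$ requests $(z,i)$ to $\sigma\tau_\ell$. The exposed request is uniform among them and independent of that service. It therefore receives at most $\sigma\tau_\ell/B=\tau_\ell/2$ in expectation.

**Counting.** Consider the exposed requests in the first $\kappa$ rounds of every parent, at all levels. Their total demand is
$$Y=L\cdot\frac T2\cdot\frac B{2B-1}\ \ge\ \frac{LT}4=32\sigma^2T .$$
Let $U\le Y$ be the part of this demand that is unserved when the respective parent ends. The two bounds above give
$$\mathbb E\,U\ge Y/2-8\sigma^2T\ge Y/4 .$$
Hence $U>0$ with probability at least $1/4$. A request that contributes to $U$ is delayed for at least $\kappa+1$ rounds, which proves (a).

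Such a request has delay at least $\kappa B$ times its demand. So the expected total delay is at least $\kappa BLT/16$. Dividing by $LB^2T$ and averaging over instances proves (b). ∎

**Consequences.** Take $\kappa=\lceil32\sigma2^{\sqrt m}\rceil$. For a small absolute constant $c>0$ and all large $m$, the network has at most $m$ links whenever $\sigma\le\lceil c\sqrt{\log m}\,\rceil$. The competitive ratio is then at least $2^{\sqrt m}$. Paths are no longer than the number of links, so the same statement holds with a hop bound $d$ in place of $m$. Together with Theorem 2, this places the threshold at $\Theta(\sqrt{\log d})$.

Taking $\kappa$ polynomial in $\sigma$ instead gives $\log(mT)=O(\sigma^2\log\sigma)$. By (a), a guarantee of polylogarithmic lateness needs capacity factor $\Omega\big(\sqrt{\log(mT)/\log\log(mT)}\big)$.

## 6. RELATED WORK

**Calendaring.** Our model of admissible paths, soft deadlines and promises comes from TEMPUS [12]. TEMPUS leaves part of the future unallocated and lets allocations grow. STANDBY books each request in full and lets the bookings shrink. Azar et al. [4] study commitments on servers for deadline jobs with slack, with the aim of maximizing value.

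**Polytope scheduling.** Im, Kulkarni and Munagala [9] introduced this model. They showed that deterministic nonclairvoyant schedulers need speed $\Omega(\sqrt{\log n})$ to be constant-competitive on $n$ jobs. Constant speed is known to suffice for structured classes [6, 9, 10] and for degree-constrained networks [7].

The closest work is [14]. Its $O(\log m)$-speed algorithm does not need job sizes. Ours does, so we do not improve on it in the nonclairvoyant model. The necessity of $\Omega(\sqrt{\log m})$ speed for a constant ratio is due to [14], which also gives a ratio of $\Omega(\log m)$ at constant speed. Theorem 3 adds that the ratio is exponential in a power of $m$ up to a constant multiple of the threshold.

**Techniques.** Exponential prices, and admission by comparing a price with a budget, come from online routing [2, 3]. The standby lane is a max-weight rule [15], and Lemma 2(a) is the familiar greedy comparison. The pairwise charges behind $\beta_j$ follow flow time analyses for unrelated machines [1, 5]. Program (8) is a steepest-descent rule in the spirit of [6]. Using extra speed to turn partial service into completion is standard. The hubs in §5 hide a choice in the way that lower bounds for online matching do [13]. To our knowledge, the new idea is to use early service to pay for steep prices on late bookings.

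## 7. CONCLUDING REMARKS

For splittable transfers of known size on paths of at most $d$ links, a capacity factor of $\Theta(\sqrt{\log d})$ is necessary and sufficient for constant-competitive weighted delay. STANDBY attains it without solving a program over all requests and future timesteps. It optimizes over one request's split on arrival, and otherwise only over the present instant.

Our constants are large and we report no experiments, so these results describe worst-case growth and are not provisioning advice. The capacity in Theorem 1 also depends on the horizon. We do not know whether that dependence can be removed while keeping firm promises and the same lateness.

## References

[1] S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. In *SODA*, 2012.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

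[3] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

[4] Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor, and J. Yaniv. Truthful online scheduling with commitments. In *EC*, 2015.

[5] J. Chadha, N. Garg, A. Kumar, and V. Muralidhara. A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation. In *STOC*, 2009.

[6] Q. Chen, S. Im, and A. Petety. Online scheduling via gradient descent for weighted flow time minimization. arXiv:2409.03020.

[7] M. Dinitz and B. Moseley. Scheduling for weighted flow and completion times in reconfigurable networks. In *INFOCOM*, 2020.

[8] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 1974.

[9] S. Im, J. Kulkarni, and K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM*, 2018.

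[10] S. Jäger, A. Lindermayr, and B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.

[11] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM*, 2000.

[12] S. Kandula, I. Menache, R. Schwartz, and S. R. Babbula. Calendaring for wide area networks. In *SIGCOMM*, 2014.

[13] R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

[14] Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.

[15] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.
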